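# Suppression Meets Its Match: On the Value of Withholding Answers under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentially private mechanism can guarantee the accuracy of everything it publishes by withholding the answers that came out badly, as the range mechanism of Wu, Wu, Zeng and Naughton does. We ask how much accuracy the freedom to withhold can buy. For linear queries, we find that it buys only a constant factor. Suppose that an $(\varepsilon,\delta)$-differentially private mechanism publishes each query with probability at least $p$, and that every published answer is within $L$ of the truth. If $\varepsilon\le2$ and $\delta$ is small compared with $p$, we show that a mechanism with the same privacy publishes *every* query, always within $O(L/p)$. The constant is independent of the workload, and the factor $1/p$ is optimal. Versions of the theorem hold for pure differential privacy and for high-probability guarantees. Over a dynamic universe, it follows that bounded noise followed by plain thresholding matches every suppression rule up to the same factor.

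## 1. INTRODUCTION

Data consumers often want a range that is certain to contain the true value. Wu et al. [21] observed that suppression reconciles this demand with differential privacy [10]. Their range mechanism perturbs each answer and withholds it if the noise exceeds a limit. As they point out, this step is not postprocessing, because it looks at the noise.

A publisher who may look at the noise has many other options. It could use correlated noise, inspect the data, and discard whichever answers are most inconvenient. Maximum error is often driven by a few unlucky answers, so discarding even 1% of them might seem to help a great deal. This paper asks: *how much narrower can guaranteed ranges become if some answers may be withheld?*

Our answer, for linear queries on databases of unrestricted size, is that discarding even 99% of the answers gains only a constant factor. We develop this answer in both of the settings studied in [21].

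**Data Fidelity.** Suppose that each of $m$ queries is published with probability at least $p$. The standard way to obtain all the answers is to run the mechanism about $(\log m)/p$ times, so the privacy cost grows with $m$. Theorem 1 removes this dependence. It keeps the privacy parameters and widens the ranges by a factor $O(1/p)$, whatever the queries and the universe. In the high-privacy limit the constant is explicit: a publisher who withholds 1% of the answers could publish all of them with ranges $11/9$ times as wide.

**Dynamic Universe.** When new tuples can create new queries, some suppression is unavoidable [21]. We show that the simplest kind suffices. Up to a factor $O(1/p)$, any mechanism can be replaced by one that adds bounded, data-independent noise and publishes the values above a threshold.

These results concern mechanisms that *identify* their reliable answers. We give a workload on which the Laplace mechanism answers each query well with probability 99%, while any private mechanism that vouches for a constant fraction of its answers has error larger by a factor $\Omega(\sqrt{\log m})$.

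Section 2 fixes notation. Sections 3 and 4 treat the two settings above, and Section 5 gives extensions. Section 6 proves lower bounds. Sections 7 and 8 discuss earlier work and open questions. Proofs are in the appendix.

## 2. PRELIMINARIES

A database is a histogram $x\in\mathbb N^N$, with no bound on its size. Two databases are neighboring if $\|x-x'\|_1\le1$. For random variables or their laws, write $X\approx_{\varepsilon,\delta}Y$ if
$$\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$$
for every event $E$, and likewise with $X$ and $Y$ exchanged. This relation can be tested on continuous $[0,1]$-valued functions, so it is preserved by weak limits. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\mathcal M(x)\approx_{\varepsilon,\delta}\mathcal M(x')$ for all neighbors.

A *workload* is a nonzero matrix $A\in\mathbb R^{m\times N}$, whose true answers are $Ax$. Let $\mathcal V$ consist of the columns of $A$ and their negatives. For $S\subseteq[m]$, let $a_S$ be the restriction of a vector $a$ to $S$. For a random vector $Z$, put $|Z|_q=(\mathbb E\|Z\|_\infty^q)^{1/q}$, and let $|Z|_\infty$ be the essential supremum of $\|Z\|_\infty$.

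**DEFINITION 1 (SUPPRESSING MECHANISM).** *A suppressing mechanism outputs a set $S\subseteq[m]$ and answers $y\in\mathbb R^S$. It has* rate *$p$ if $\Pr[i\in S]\ge p$ for every query $i$ and every database. It is* complete *if it has rate 1. Its error is*
$$\operatorname{err}_q(\mathcal M)=\sup_x\,|y-(Ax)_S|_q,$$
*where the empty vector has norm zero.*

The set $S$ may depend arbitrarily on the data and the coin tosses, and privacy applies to the pair $(S,y)$. The bound $\operatorname{err}_\infty\le L$ says that every published range $[y_i-L,y_i+L]$ contains the truth. We write $W_p(\varepsilon,\delta)$ for the infimum of $\operatorname{err}_\infty$ over $(\varepsilon,\delta)$-differentially private mechanisms of rate $p$.

We also need an infinitesimal form of privacy. A *test function* is a $C^1$ function with values in $[0,1]$ and bounded gradient.

**DEFINITION 2 (SMOOTH NOISE).** *A random vector $Z$ is $(\alpha,\beta)$-smooth along $a$ if, for every test function $f$,*
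$$\mathbb E\,\partial_af(Z)\le\alpha\,\mathbb Ef(Z)+\beta.$$
*It is $(\alpha,\beta)$-smooth if this holds for every $a\in\mathcal V$.*

Multiplying by slowly varying cutoffs shows that compactly supported test functions suffice.

**FACT 1.** *Let $Z$ be $(\alpha,\beta)$-smooth along $a$, and let $t>0$.*

(a) *The property is preserved by adding independent noise, by restricting $Z$ and $a$ to a set of coordinates, and by weak limits.*

(b) *$tZ$ is $(\alpha/t,\beta/t)$-smooth along $a$, and $Z$ is $(t\alpha,t\beta)$-smooth along $ta$.*

(c) *$Z$ is $(0,\alpha+\beta)$-smooth along $a$.*

(d) *If $Z'$ is independent of $Z$ and $(\alpha',\beta')$-smooth along $a'$, then $(Z,Z')$ is $(\alpha+\alpha',\beta+\beta')$-smooth along $(a,a')$.*

(e) *If $Z$ is also $(\alpha,\beta)$-smooth along $-a$, then $Z\approx_{\alpha,\,e^\alpha\beta}Z+a$.*

Parts (a)–(d) follow from the definition, conditioning on the independent vector where there is one. For (e), the function $h(t)=\mathbb Ef(Z+ta)$ satisfies $|h'|\le\alpha h+\beta$, and we integrate over $[0,1]$.

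**FACT 2.** *If $\limsup_{q\to\infty}|Z^{(q)}|_q\le B<\infty$, then a subsequence converges weakly to some $Z$ with $|Z|_\infty\le B$.*

Indeed, the sequence is eventually tight, and any limit point has $|Z|_r\le B$ for every finite $r$.

## 3. DATA FIDELITY

We first describe the argument informally. Take the best smooth noise for the complete workload, and suppose that a suppressing mechanism is far more accurate. Divert a small part of the privacy budget to that mechanism. The queries it publishes improve a lot, while the others become slightly worse. Each query is published with probability at least $p$, so each query improves *on average*. If random range widths can be replaced by their averages, we have beaten the best noise, which is a contradiction.

Three lemmas prepare this argument. The first makes the error and the suppression pattern independent of the data. It adapts a reduction of Bhaskara et al. [3].

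**LEMMA 1.** *Let $\mathcal M$ be an $(\varepsilon,\delta)$-differentially private suppressing mechanism with finite $\operatorname{err}_2$. There is a random pair $(S,Z)$, with $Z\in\mathbb R^S$, such that:*

(a) *$(S,Z)\approx_{\varepsilon,\delta}(S,Z+a_S)$ for every $a\in\mathcal V$;*

(b) *for every continuous $\phi\ge0$,*
$$\mathbb E\,\phi(S,Z)\le\sup_x\ \mathbb E_{(S,y)\sim\mathcal M(x)}\,\phi\big(S,y-(Ax)_S\big).$$

*In particular, the pair inherits the rate and the error bounds of $\mathcal M$.*

To spend only part of the budget on this noise, we want to scale it up. Scaling can destroy privacy: twice a geometric noise reveals the parity of a count. The second lemma removes this obstacle.

**LEMMA 2.** *There is an absolute constant $C_1\ge1$ with the following property. Every $Z$ with $|Z|_2<\infty$ has an associated vector $\widetilde Z$ such that $|\widetilde Z|_q\le32|Z|_q$ for all $q\ge2$, and $\widetilde Z$ is $(C_1\varepsilon,C_1\delta)$-smooth along $a$ whenever*
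$$Z\approx_{\varepsilon,\delta}Z+a,\qquad 0<\varepsilon\le2,\qquad 0\le\delta\le1/200.$$

The third lemma replaces random widths by their averages. A mixture of the noises would not do this, since it would have the largest of the widths. The lemma is a variant of the Brunn–Minkowski inequalities for principal eigenvalues [4, 5, 6, 20].

**LEMMA 3.** *Let $\alpha>0$ and $2\le q<\infty$. Let $(w_k)$ be finitely many positive weights summing to one, let $u_k\in(0,\infty)^m$, and put $\bar u=\max_i\sum_kw_ku_{k,i}$. Suppose that $|Y_k|_q<\infty$ and that $Y_k$ is $(\alpha,\beta_{k,a})$-smooth along each $a\in\mathcal V$. Then some $Z$ is $(\alpha,\sum_kw_k\beta_{k,a})$-smooth along each $a\in\mathcal V$ and satisfies*
$$|Z|_q^q\le\bar u^{\,q-1}\sum_kw_k\,\mathbb E\max_i\frac{|Y_{k,i}|^q}{u_{k,i}^{q-1}}.$$
*If $|Y_{k,i}|\le u_{k,i}$ almost surely for all $k,i$, then some $Z$ with the same smoothness has $|Z|_\infty\le\bar u$.*

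One difficulty remains. Conditioned on a rare set $S$, the mechanism may give some tuple types no privacy at all. We protect them by adding a small multiple of the optimal complete noise. The informal argument then yields the following.

**LEMMA 4.** *There are absolute constants $c,C_2>0$ such that the following holds for $0<\varepsilon\le2$, $0<p\le1$, $0\le\delta\le cp^3$ and $2\le q<\infty$. If an $(\varepsilon,\delta)$-differentially private mechanism has rate $p$ and $\operatorname{err}_q\le L$, then some $(\varepsilon,4\delta+\varepsilon\sqrt\delta)$-smooth $Z$ has $|Z|_q\le C_2L/p^{1+1/q}$.*

Adding two independent copies of this noise and smoothing again repairs the $\sqrt\delta$ term. This gives our main theorem.

**THEOREM 1.** *There are absolute constants $c,C>0$ such that the following holds for every workload. Let $0<\varepsilon\le2$, $0<p\le1$, $0\le\delta\le cp^3$ and $2\le q\le\infty$. If an $(\varepsilon,\delta)$-differentially private mechanism has rate $p$ and $\operatorname{err}_q\le L$, then there is a complete $(\varepsilon/2,\delta)$-differentially private mechanism $x\mapsto Ax+Z$ with*
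$$|Z|_q\le CL/p^{1+1/q}.$$
*In particular,*
$$W_p(\varepsilon,\delta)\le W_1(\varepsilon,\delta)\le\frac Cp\,W_p(\varepsilon,\delta).$$

Some relation between $p$ and $\delta$ is necessary. When $p\le\delta$, a mechanism may publish the exact answers with probability $p$.

## 4. DYNAMIC UNIVERSE

We now allow countably many tuple types and queries. Databases remain finite. We assume that $A$ is nonnegative and that each column has finitely many nonzero entries, so each tuple contributes to finitely many queries.

A query whose value is zero should not appear in the output. Under this requirement, Wu et al. [21, Theorem 4] show that queries with small values cannot appear often. We therefore demand rate $p$ only for large values.

**THEOREM 2.** *Let $\varepsilon,\delta,p,C$ be as in Theorem 1, and let $T<\infty$. Suppose that an $(\varepsilon,\delta)$-differentially private mechanism publishes only answers within $L$ of the truth, and publishes each query of value at least $T$ with probability at least $p$. Put $W=CL/p$. Then there is a data-independent noise $Z$, with every $|Z_i|\le W$, such that publishing the coordinates of $Ax+Z$ that exceed $W$ is $(\varepsilon,\delta)$-differentially private.*

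The new mechanism never publishes a query of value zero, and always publishes one of value greater than $2W$. Its threshold does not depend on $T$. Moreover, its suppression step is postprocessing, so access to the noise is no longer needed.

## 5. EXTENSIONS

### 5.1 Ranges That May Fail

The original mechanism need not have a hard guarantee or bounded moments. Let $\Delta=\max_{i,j}|A_{ij}|$.

**COROLLARY 1.** *Let $0<\varepsilon\le1$ and $0\le\delta\le c(p/2)^3$, and let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private. Suppose that for every database and every query $i$, with probability at least $p$, query $i$ is published and all published answers are within $L$ of the truth. Then a complete $(\varepsilon,\delta)$-differentially private mechanism has*
$$\operatorname{err}_2=O\!\left(\frac1p\Big(L+\frac\Delta\varepsilon\ln\frac2p\Big)\right).$$

By Markov's inequality, a mechanism of rate $p$ and expected maximum error $L$ meets the hypothesis with parameters $p/2$ and $2L/p$.

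Lower bounds for complete mechanisms therefore transfer to suppressing ones. For example, fix $\varepsilon\in(0,1)$. Bairaktari, Dahl and Larsen [2] prove that releasing all $n$ prefix sums of a binary stream requires expected maximum error $\Omega(\log^2n)$ when $\delta=0$, and $\Omega(\log^{3/2}n)$ when $\delta$ is below a small constant. For streams of nonnegative integers and sufficiently small $\delta$, Corollary 1 shows that these bounds persist when each prefix sum need only be published with probability 1%.

### 5.2 An Explicit Constant

The constants in Theorem 1 are large, mainly because of Lemma 2. In the high-privacy limit that lemma is unnecessary.

**THEOREM 3.** *Fix a workload, $\kappa>0$ and $p\in(0,1)$. Then*
$$\limsup_{\varepsilon\to0}\frac{W_1(\varepsilon,\kappa\varepsilon)}{W_p(\varepsilon,\kappa\varepsilon)}\le\frac{1+\sqrt{1-p}}{1-\sqrt{1-p}}.$$

The bound is $11/9$ at $p=0.99$, and it tends to one as $p\to1$.

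## 6. ON THE LIMITS OF REMOVING SUPPRESSION

One family of workloads shows that neither the factor $1/p$ nor the need to identify reliable answers can be removed. For $d\ge2$, let the universe be $[d]^k$, and let $h_b(x)\in\mathbb N^d$ be the histogram of attribute $b$. The workload $A_{k,d}$ consists of the queries $\sigma\cdot h_b(x)$ for $b\in[k]$ and $\sigma\in\{\pm1\}^d$.

**THEOREM 4.** *Let $0<\varepsilon\le1$.*

(a) *If $k\ge32$, $0<\delta\le\varepsilon e^{-k}$ and $d\ge\ln(4/\delta)$, then $A_{k,d}$ satisfies*
$$W_{1/k}(\varepsilon,\delta)\le\frac{4d}{\varepsilon},\qquad W_1(\varepsilon,\delta)\ge\frac{kd}{1024\,\varepsilon}.$$

(b) *On $A_{1,d}$, which has $m=2^d$ queries, an $(\varepsilon,0)$-differentially private mechanism answers each query within $15\sqrt d/\varepsilon$ with probability at least $0.99$. In contrast, if $\delta\le\min(\varepsilon/100,cp^3)$, every $(\varepsilon,\delta)$-differentially private mechanism of rate $p$ has $\operatorname{err}_2=\Omega(p^{3/2}d/\varepsilon)$.*

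In (a), suppression helps because it lets the publisher spend the whole budget on one attribute. By Theorem 1, no other use of suppression improves guaranteed ranges by a larger order of magnitude.

## 7. RELATED WORK

Our question comes from the range mechanism of Wu et al. [21]. They analyze one suppression rule and do not compare it with optimal complete mechanisms. Dagan and Kur [7] construct bounded noise for a worst-case set of queries, whereas our comparison is made separately for each workload. For counts over an unknown domain, Desfontaines et al. [8] relate optimal key selection to thresholded truncated geometric noise. Harrison and Manurangsi [15] compare additive and general selection rules under Rényi privacy. Miranda-Pascual et al. [18] study the suppression of input records, which is a different operation.

The closest general result that we know is boosting for queries, due to Dwork, Rothblum and Vadhan [11]. It turns accuracy on most queries into accuracy on all of them, and it does not need the good answers to be identified. Like repetition, it uses a number of rounds logarithmic in $m$. Theorem 4(b) shows that some dependence on $m$ is necessary without identification, and Theorem 1 shows that identification removes it.

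Geometric and factorization methods [3, 12, 14, 19] approximate the optimal error of a linear workload. For maximum error, their bounds leave logarithmic gaps, and so do not yield a constant-factor comparison.

Several of our tools are borrowed. Besides the reduction from [3], we use the dyadic difference identity behind Marchaud's inequality [17] in Lemma 2. Lemma 3 adapts eigenvalue inequalities that began with Brascamp and Lieb [4] and were extended to nonlinear operators in [5, 6, 20]. Its comparison step follows Korevaar's concavity maximum principle [16]. Ground states were used to design private noise in [1]. Theorem 4 combines the queries of Dinur and Nissim [9] with the packing method of [14]. Our contribution is the comparison between suppressing and complete mechanisms, together with the self-improvement argument that proves it.

## 8. CONCLUSION

For linear queries, withholding a constant fraction of the answers improves the maximum error by at most a constant factor. In a dynamic universe, where suppression is required, thresholding a bounded-noise release is as good as any other rule up to such a factor.

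Our proof establishes that the noise exists but gives no efficient sampler. It relies on linearity and on accuracy for databases of every size, and we do not know what happens without these assumptions. We have also proved the dependence on $p$ optimal only for guaranteed ranges. For finite $q$, the extra factor $p^{-1/q}$ may be removable.

## 9. REFERENCES

[1] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. In *ISIT*, 2023.

[2] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[3] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

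[5] A. Colesanti, P. Cuoghi, and P. Salani. Brunn–Minkowski inequalities for two functionals involving the $p$-Laplace operator. *Appl. Anal.*, 85, 2006.

[6] G. Crasta and I. Fragalà. The Brunn–Minkowski inequality for the principal eigenvalue of fully nonlinear homogeneous elliptic operators. *Adv. Math.*, 359, 2020.

[7] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

[8] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

[9] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[11] C. Dwork, G. N. Rothblum, and S. P. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[12] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

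[13] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

[14] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[15] C. Harrison and P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

[16] N. J. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.*, 32, 1983.

[17] A. Marchaud. Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.*, 6, 1927.

[18] À. Miranda-Pascual, J. Parra-Arnau, and T. Strufe. The adverse effects of omitting records in differential privacy. arXiv:2601.05180, 2026.

[19] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[20] G. Wang and C. Xia. A Brunn–Minkowski inequality for a Finsler-Laplacian. *Analysis*, 31, 2011.

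[21] X. Wu, W. Wu, C. Zeng, and J. F. Naughton. Suppression strikes back: On the interaction of thresholding and differential privacy. Manuscript.

## APPENDIX

## A. PROOFS

Throughout, $T_a$ denotes translation of a measure by $a$, and $\|\sigma\|$ is the total mass of $|\sigma|$.

### A.1 Proof of Lemma 1

PROOF. Let $\pi_x$ be the law of $(S,y-(Ax)_S)$ on input $x$. It is a measure on the disjoint union of the spaces $\mathbb R^S$, on which $T_a$ acts by adding $a_S$. If $a$ is column $j$, then subtracting $(Ax)_S$ from the outputs on $x$ and $x+e_j$ gives
$$\pi_x\approx_{\varepsilon,\delta}T_a\pi_{x+e_j}.$$

Let $\bar\pi_n$ be the average of $\pi_x$ over $x\in\{0,\dots,n-1\}^N$. Shifting this box by $e_j$ changes the probability of any event by at most $1/n$. Hence $\bar\pi_n\approx_{\varepsilon,\,\delta+e^\varepsilon/n}T_a\bar\pi_n$.

The moment bound makes $(\bar\pi_n)$ tight. A weak limit point satisfies (a) for each column, and hence, translating both sides, for its negative. It satisfies (b) by lower semicontinuity. □

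### A.2 Proof of Lemma 2

PROOF. Let $\mu_k$ be the law of $2^{-k}Z$, and put $\mu=\mu_0$. Define
$$\nu_0=\mu,\qquad\nu_k=\nu_{k-1}*\mu_k^{*(k+1)}.$$
Since $\sum_{k\ge0}(k+1)2^{-k}=4$, the corresponding series of independent vectors converges almost surely. Let $\nu$ be its law, and let $\widetilde Z$ have law $\nu^{*8}$. Minkowski's inequality gives $|\widetilde Z|_q\le32|Z|_q$.

The construction does not depend on $a$, $\varepsilon$ or $\delta$. We may therefore assume $\delta>0$ and recover $\delta=0$ as a limit.

*A submultiplicative norm.* Put $\tau=\min(1,400\delta/\varepsilon)$, so that
$$\delta/\tau=\max(\delta,\varepsilon/400)\le1/200.$$
For a linear combination $P$ of translations and a probability measure $\rho$, define
$$[P]_\rho=\inf\big\{\alpha+\|\sigma''\|/\tau:\ P\rho=\sigma'+\sigma'',\ |\sigma'|\le\alpha\rho\big\}.$$
This is a seminorm in $P$, and $[1]_\rho\le1$. Convolving two decompositions and using $\tau\le1$ gives
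$$[PQ]_{\rho*\rho'}\le[P]_\rho\,[Q]_{\rho'}.\tag{1}$$
In particular, convolving $\rho$ with a probability measure cannot increase $[P]_\rho$.

Let $D_k=T_{2^{-k}a}-1$ and $R_k=1-(1+T_{2^{-k}a})/9$. Clipping the likelihood ratio gives $T_a\mu=\sigma'+\sigma''$, where $e^{-\varepsilon}\mu\le\sigma'\le e^\varepsilon\mu$ and $\|\sigma''\|\le2\delta$. Put $\omega=4(\varepsilon+\delta)\le9$. By scaling, and since $e^2<8$,
$$[D_k]_{\mu_k}\le e^\varepsilon-1+\frac{2\delta}\tau\le\omega,\qquad[R_k]_{\mu_k}\le\frac{8-e^{-2}}9+\frac1{900}\le\frac78.$$

*Geometric decay.* From $D_{k-1}=9D_k(1-R_k)$ we obtain
$$D_k=\frac19D_{k-1}\sum_{l=0}^{k-1}R_k^l+D_kR_k^k.$$
By (1),
$$[D_k]_{\nu_k}\le\frac89[D_{k-1}]_{\nu_{k-1}}+\omega(7/8)^k.$$
Summing this recurrence gives $[D_k]_\nu\le64\,\omega\,(8/9)^k$.

*Improving the decay.* The identity $D_{l-1}=2D_l+D_l^2$ telescopes to
$$2^kD_k=D_0-\sum_{l=1}^k2^{l-1}D_l^2.$$
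Thus, if $[D_k]_\rho\le B\omega r^k$ for all $k\ge0$, then
$$[2^kD_k]_{\rho*\rho}\le B\omega+9B^2\omega\sum_{l=1}^k(2r^2)^l.$$
When $2r^2>1$, this replaces $r$ by $r^2$, with a new constant depending only on $B$ and $r$. When $2r^2<1$, the right side is bounded in $k$. Apply this step with $r=8/9$, then $(8/9)^2$, then $(8/9)^4$. Only the last value has $2r^2<1$. We conclude that $[2^kD_k]_{\nu^{*8}}<B'\omega$ for all $k$, with $B'$ absolute.

For any test function $f$, it follows that
$$2^k\,\mathbb E\big[f(\widetilde Z+2^{-k}a)-f(\widetilde Z)\big]\le B'\omega\,\mathbb Ef(\widetilde Z)+B'\omega\tau.$$
Letting $k\to\infty$ shows that $\widetilde Z$ is $(B'\omega,B'\omega\tau)$-smooth along $a$. If $\delta\le\varepsilon$, then $\omega\le8\varepsilon$ and $\omega\tau\le3200\delta$, as required. Otherwise $\omega\le8\delta$, and Fact 1(c) gives $(0,16B'\delta)$-smoothness. □

### A.3 Proof of Lemma 3

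PROOF. The last assertion follows from the first by Fact 2. For the first, tightness lets us approximate the weights by rational ones. After repeating indices, we may assume that there are $n$ weights, all equal to $1/n$.

Define
$$V(z)=\frac{\|z\|_\infty^q}{\bar u^{\,q-1}},\qquad V_k(z)=\max_i\frac{|z_i|^q}{u_{k,i}^{q-1}}.$$
Write $\bar z=\frac1n\sum_kz_k$. Joint convexity of $(t,u)\mapsto|t|^q/u^{q-1}$ gives
$$V(\bar z)\le\frac1n\sum_kV_k(z_k)\quad\text{for all }z_1,\dots,z_n.\tag{2}$$

*Step 1: reduction to one objective.* Let $\beta_a(\mu)=\sup_f\int(\partial_af-\alpha f)\,d\mu$, where $f$ ranges over test functions. This functional is nonnegative, convex and weakly lower semicontinuous.

Consider the finite vectors that dominate $\big(\int V\,d\mu,(\beta_a(\mu))_{a\in\mathcal V}\big)$ for some probability measure $\mu$. They form a convex, upward closed subset of the nonnegative orthant, which is closed by tightness. A point outside this set can be strictly separated from it by a functional with positive coefficients. So fix $\lambda_a>0$ and put
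$$J_V(\mu)=\int V\,d\mu+\sum_a\lambda_a\beta_a(\mu).$$
With $\mu_k$ the law of $Y_k$, it suffices to prove
$$\inf_\mu J_V(\mu)\le\bar J:=\frac1n\sum_kJ_{V_k}(\mu_k).\tag{3}$$

*Step 2: reduction to a torus.* For $P>0$, define
$$U(z)=\min_{l\in\mathbb Z^m}V(z+Pl),\qquad U_k(z)=\min_{l\in\mathbb Z^m}V_k(z+nPl).$$
These functions satisfy (2) and are continuous on $\mathbb T=\mathbb R^m/nP\mathbb Z^m$. The projection $\rho_k$ of $\mu_k$ to $\mathbb T$ has $J_{U_k}(\rho_k)\le J_{V_k}(\mu_k)$. We will prove that, over probability measures on $\mathbb T$,
$$\inf_\rho J_U(\rho)\le\frac1n\sum_kJ_{U_k}(\rho_k).\tag{4}$$

To deduce (3), choose $\rho$ with $J_U(\rho)\le\bar J+1/P$. Reduce it modulo $P$ into $[-P/2,P/2)^m$, where $U=V$. The resulting measures are tight as $P\to\infty$. Every compactly supported test function extends $P$-periodically once $P$ is large. Hence any weak limit point $\mu$ has $J_V(\mu)\le\bar J$.

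*Step 3: regularization.* Convolve $\rho_k$, $U_k$ and $U$ with the same narrow Gaussian. This preserves (2), does not increase $\beta_a(\rho_k)$, and changes the potential terms arbitrarily little. We may thus assume that the potentials are smooth and that each $\rho_k$ is a smooth positive density with respect to normalized Lebesgue measure.

For any such density, integration by parts gives
$$J_U(\rho)=\int\rho\,\big(U+H(\nabla\ln\rho)\big),\qquad H(\xi)=\sum_a\lambda_a(-a\cdot\xi-\alpha)_+.$$
Mollify $H$ with an even kernel and add a small multiple of $\|\xi\|_2^2$. This can only increase $H$, and the increase is arbitrarily small on the bounded ranges of the $\nabla\ln\rho_k$. It therefore suffices to prove (4), over smooth positive densities, for a smooth $H$ with positive definite Hessian.

*Step 4: an auxiliary equation.* Put $G(\xi)=\xi\cdot\nabla H(\xi)-H(\xi)$. For each $\gamma>0$, we claim that
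$$\gamma v=\operatorname{div}\big(\nabla H(\nabla v)\big)+G(\nabla v)-U\tag{5}$$
has a smooth solution on $\mathbb T$. Note that the divergence term equals $\operatorname{tr}(D^2H(\nabla v)D^2v)$.

Replace $U$ by $tU$, and consider the set of $t\in[0,1]$ for which a solution exists. At $t=0$ there is a constant solution. The linearization at a solution is elliptic with zeroth-order coefficient $-\gamma$, so it is invertible from $C^{2,1/2}(\mathbb T)$ to $C^{0,1/2}(\mathbb T)$. The implicit function theorem and Schauder regularity show that the set is open.

Evaluating the equation at the extrema of $v$ gives $\gamma|v|\le|G(0)|+\max|U|$. At a maximum of $v(\cdot+h)-v$, the two gradients agree and the Hessians are ordered. Subtracting the equations there gives
$$\gamma\|\nabla v\|_2\le\max\|\nabla U\|_2.\tag{6}$$
The equations are thus uniformly elliptic along their solutions. For elliptic equations in divergence form with smooth coefficients, a $C^1$ bound on a solution gives an interior Hölder bound on its gradient [13, Theorem 13.1]. Schauder estimates [13, Chapter 6] then bound all higher derivatives uniformly in $t$. The set is therefore also closed, which proves the claim.

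Let $v$ solve (5), and let $v_k$ solve it with $U_k$ in place of $U$. Convexity gives $H(\zeta)\ge\nabla H(\xi)\cdot\zeta-G(\xi)$. Take $\xi=\nabla v$ and $\zeta=\nabla\ln\rho$, and integrate by parts against $\rho$. This yields
$$J_U(\rho)\ge-\gamma\int\rho\,v,\quad\text{with equality when }\rho\propto e^v.\tag{7}$$
The same holds for $U_k$ and $v_k$. In particular, $J_{U_k}(\rho_k)\ge-\gamma\max v_k$.

*Step 5: comparison.* The function
$$\Phi(z_1,\dots,z_n)=\frac1n\sum_kv_k(z_k)-v(\bar z)$$
is periodic on $(\mathbb R^m)^n$, so it attains its maximum. At that point, all the gradients $\nabla v_k(z_k)$ equal $\xi:=\nabla v(\bar z)$. Moving all the $z_k$ by a common vector shows that
$$B:=\frac1n\sum_kD^2v_k(z_k)-D^2v(\bar z)$$
is negative semidefinite. By (5) and (2), at this point
$$\gamma\Phi=\operatorname{tr}\big(D^2H(\xi)B\big)+U(\bar z)-\frac1n\sum_kU_k(z_k)\le0.$$
Hence $\Phi\le0$ everywhere, and so $\max v\ge\frac1n\sum_k\max v_k$.

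Finally, let $\rho=e^v/\int e^v$. By (6), $v\ge\max v-O(1)$ on a ball of radius $\gamma$, with a constant independent of $\gamma$. Since $\int\rho\ln\rho\ge0$,
$$\int\rho\,v\ge\ln\int e^v\ge\max v-O(\ln(1/\gamma))$$
as $\gamma\to0$. Combining this with (7) gives
$$J_U(\rho)\le-\gamma\max v+O(\gamma\ln(1/\gamma))\le\frac1n\sum_kJ_{U_k}(\rho_k)+O(\gamma\ln(1/\gamma)).$$
Letting $\gamma\to0$ proves (4). □

### A.4 Proof of Lemma 4

PROOF. Set
$$\beta=4\delta+\varepsilon\sqrt\delta,\qquad\eta=p/8,\qquad\theta=\eta^{1/q}/4,\qquad c=8^{-3}\,6400^{-2}.$$
Since $q\ge2$ and $\delta\le cp^3$, we have $1600\sqrt\delta\le\eta\theta$.

Let $\Lambda$ be the infimum of $|Z|_q$ over $(\varepsilon,\beta)$-smooth $Z$. Sufficiently wide Laplace noise shows that $\Lambda<\infty$. By tightness, some $Z^*$ attains the infimum.

Take the pair $(S,Z)$ from Lemma 1. For each set $S$ of positive probability $w_S$, let $Z^S$ have the conditional law of $Z$. Let $\delta_{S,a}$ be the least number such that $Z^S\approx_{\varepsilon,\delta_{S,a}}Z^S+a_S$. In each of the two privacy inequalities, the worst event can be chosen separately for each $S$. Therefore
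$$\sum_Sw_S\delta_{S,a}\le2\delta,\qquad\sum_{S\ni i}w_S\ge p,\qquad\sum_Sw_S|Z^S|_q^q\le L^q.$$

Let $\widetilde Z^S$ be given by Lemma 2, and let $Z^{**}$ be a copy of $Z^*$, with all three vectors independent. Define $Y_S\in\mathbb R^m$ by
$$Y_{S,i}=\begin{cases}(C_1/\eta)\widetilde Z^S_i+\theta Z^{**}_i,&i\in S,\\ Z_i^*/(1-\eta),&i\notin S.\end{cases}$$

*Smoothness.* Fix $a\in\mathcal V$. Along the restriction of $a$, the block outside $S$ is $((1-\eta)\varepsilon,(1-\eta)\beta)$-smooth. For the block on $S$ there are two cases.

- If $\delta_{S,a}\le1/200$, its first summand makes it $(\eta\varepsilon,\eta\delta_{S,a})$-smooth.
- Otherwise, its second summand makes it $(0,(\varepsilon+\beta)/\theta)$-smooth by Fact 1(c), and $200\delta_{S,a}>1$.

By Fact 1(d), in both cases $Y_S$ is $(\varepsilon,\beta_{S,a})$-smooth along $a$, where
$$\beta_{S,a}=(1-\eta)\beta+\delta_{S,a}\Big(\eta+\frac{200(\varepsilon+\beta)}\theta\Big).$$
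Using $2\delta\le\beta/2$ and $\delta(\varepsilon+\beta)\le2\sqrt\delta\,\beta$, we obtain
$$\sum_Sw_S\beta_{S,a}\le(1-\eta)\beta+\frac{\eta\beta}2+\frac{800\sqrt\delta}\theta\,\beta\le\beta.$$

*Error.* Apply Lemma 3 with $u_{S,i}=1/2$ for $i\in S$ and $u_{S,i}=1$ otherwise. Then $\bar u\le1-p/2\le(1-\eta)^4$, so $\bar u^{\,q-1}\le(1-\eta)^{2q}$. The noise produced by the lemma is $(\varepsilon,\beta)$-smooth, so its error is at least $\Lambda$. By Minkowski's inequality,
$$\begin{aligned}\Lambda^q&\le(1-\eta)^{2q}\left[\frac{\Lambda^q}{(1-\eta)^q}+2^{q-1}\Big(\frac{32C_1L}\eta+\theta\Lambda\Big)^q\right]\\&\le(1-\eta)\Lambda^q+2^q\Big(\frac{32C_1L}\eta+\theta\Lambda\Big)^q.\end{aligned}$$
Hence $\eta^{1/q}\Lambda\le64C_1L/\eta+2\theta\Lambda$. Since $2\theta=\eta^{1/q}/2$, we conclude that $\Lambda\le128C_1L/\eta^{1+1/q}$. □

### A.5 Proof of Theorem 1

PROOF. First let $q<\infty$, and take $Z$, with law $\mu$, from Lemma 4. We construct $(O(\varepsilon),O(\delta))$-smooth noise whose error is at most $64|Z|_q$.

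If $\varepsilon\le\sqrt\delta$, then $Z$ is already $(\varepsilon,5\delta)$-smooth. Otherwise it is $(\varepsilon,5\varepsilon\sqrt\delta)$-smooth. For $a\in\mathcal V$ and $T=T_{a/\varepsilon}$, Fact 1(b) and (e) then give $\mu\approx_{1,\,5e\sqrt\delta}T\mu$.

We can therefore write $\mu=g+h$ with $g,h\ge0$, $Tg\le e\mu$ and $\|h\|\le5e\sqrt\delta$. Since $\mu*\mu\le2g*\mu+h*h$,
$$T(\mu*\mu)\le2e\,(\mu*\mu)+T(h*h).$$
The last measure has mass at most $200\delta$. The same argument applies to $-a$, so $\mu*\mu\approx_{2,\,200\delta}T(\mu*\mu)$.

Our choice of $c$ ensures $200\delta\le1/200$. Lemma 2, applied to $\mu*\mu$, gives noise that is $(2C_1,200C_1\delta)$-smooth along every $a/\varepsilon$. It is therefore $(2C_1\varepsilon,400C_1\delta)$-smooth along every $a\in\mathcal V$, and its error is at most $64|Z|_q$.

In either case, scaling by an absolute constant gives $(\varepsilon/2,\delta/3)$-smooth noise. By Fact 1(e), adding it to $Ax$ is $(\varepsilon/2,\delta)$-differentially private.

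If $\operatorname{err}_\infty\le L$, then $\operatorname{err}_q\le L$ for every finite $q$. The constants above do not depend on $q$, so Fact 2 gives the case $q=\infty$. □

### A.6 Proof of Theorem 2

PROOF. Restrict the given mechanism $\mathcal M$ to the first $N$ tuple types and to the finitely many queries to which they contribute. For a sufficiently large integer $t$, all these queries have value at least $T$ on every database $x+t\mathbf1$ with $x\in\mathbb N^N$. Run $\mathcal M(x+t\mathbf1)$ and subtract $tA\mathbf1$ from the published answers. This mechanism has rate $p$ and $\operatorname{err}_\infty\le L$.

Theorem 1 gives noise bounded by $W$. Padding it with zeros gives $Z^{(N)}\in[-W,W]^{\mathbb N}$ with $Z^{(N)}\approx_{\varepsilon,\delta}Z^{(N)}+a$ for each of the first $N$ columns $a$. The cube is compact in the product topology, so there is a weak limit point $Z$. It satisfies this relation for every column. Thus $Ax+Z$ is differentially private, and thresholding it is postprocessing. □

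### A.7 Proof of Corollary 1

PROOF. Run $\mathcal M$, and let $E_x=\|y-(Ax)_S\|_\infty$. Keep the output with probability
$$g_x=\tfrac12\exp\big(-\varepsilon(E_x-L)_+/\Delta\big),$$
and otherwise publish nothing.

For a fixed output, $E_x$ changes by at most $\Delta$ between neighbors. So $g_x$ changes by a factor of at most $e^\varepsilon$. The same holds for $1-g_x$, because $g_x\le1/2$. The new mechanism is therefore $(2\varepsilon,\delta)$-differentially private.

It has rate $p/2$, and its error exceeds $L+t\Delta/\varepsilon$ with probability at most $e^{-t}$. Hence $\operatorname{err}_q\le L+q\Delta/\varepsilon$. Apply Theorem 1 with $q=2+\ln(1/p)$, for which $(2/p)^{1/q}\le e$. □

### A.8 Proof of Theorem 3

PROOF. Let $\Lambda$ be the least value of $|Z|_\infty$ over $(1,\kappa)$-smooth noise, attained by $Z^*$. A wide, smooth, compactly supported density shows that $\Lambda<\infty$. Also $\Lambda>0$, because $A\ne0$. By Fact 1, the noise $e^\varepsilon Z^*/\varepsilon$ gives
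$$\varepsilon W_1(\varepsilon,\kappa\varepsilon)\le e^\varepsilon\Lambda.$$

Fix $\ell>\liminf_{\varepsilon\to0}\varepsilon W_p(\varepsilon,\kappa\varepsilon)$, and put $s=\sqrt{1-p}$. It suffices to show that $\Lambda\le\ell(1+s)/(1-s)$.

Along a sequence $\varepsilon\to0$, Lemma 1 gives pairs $(S,Z)$ of rate $p$ with $\|\varepsilon Z\|_\infty\le\ell$. For compactly supported test functions $f_S$, they satisfy
$$\mathbb Ef_S(\varepsilon Z+\varepsilon a_S)\le e^\varepsilon\,\mathbb Ef_S(\varepsilon Z)+\kappa\varepsilon.$$
Let $(S,X)$ be a weak limit point of $(S,\varepsilon Z)$. Subtracting $\mathbb Ef_S(\varepsilon Z)$, dividing by $\varepsilon$ and passing to the limit gives
$$\mathbb E\big[\partial_{a_S}f_S(X)-f_S(X)\big]\le\kappa.$$
Let $w_S$ be the probability of $S$, and let $X^S$ have the conditional law of $X$. Optimizing each $f_S$ shows that $X^S$ is $(1,\beta_{S,a})$-smooth along $a_S$, with $\sum_Sw_S\beta_{S,a}\le\kappa$.

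Define $Y_S$ to be $X^S/(1-s)$ on $S$ and, independently, $Z^*/s$ outside $S$. It is $(1,(1-s)\beta_{S,a}+s\kappa)$-smooth along $a$. If $\ell/(1-s)>\Lambda/s$, the desired bound already holds. Otherwise, the last assertion of Lemma 3 and the minimality of $\Lambda$ give
$$\Lambda\le p\,\frac{\ell}{1-s}+(1-p)\,\frac\Lambda s=(1+s)\ell+s\Lambda.$$
Rearranging completes the proof. □

### A.9 Proof of Theorem 4

PROOF. *Upper bounds.* Let $Z\in\mathbb R^d$ have independent Laplace coordinates of scale $1/\varepsilon$. Each $\sigma\cdot Z$ has variance $2d/\varepsilon^2$. Answering from $h_1(x)+Z$ and applying Chebyshev's inequality proves the upper bound in (b).

For (a), $\mathbb Ee^{\varepsilon\|Z\|_1/2}=2^d$ gives
$$\Pr[\|Z\|_1>4d/\varepsilon]\le e^{-d}\le\delta/4.$$
Condition $Z$ on $\|Z\|_1\le4d/\varepsilon$. This changes probabilities by at most $\delta/4$, so releasing $h_b(x)+Z$ is $(\varepsilon,\delta)$-differentially private. Choose $b$ uniformly and answer the queries on attribute $b$. The rate is $1/k$, and every error is at most $4d/\varepsilon$.

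*A reduction for the lower bounds.* Let a complete private mechanism have $\operatorname{err}_2\le W$. For each $b$, choose $\hat h_b\in\mathbb Z^d$ minimizing $\max_\sigma|\sigma\cdot\hat h_b-y_{b,\sigma}|$. Then $\|\hat h_b-h_b(x)\|_1$ is at most twice the maximum error.

Apply Lemma 1 to the mechanism that outputs $(\hat h_b)_b$. We obtain noise $(Z_b)_b$ with $\mathbb E\|Z_b\|_1\le2W$. From each block, select a coordinate whose expected absolute value is at most $2W/d$, and let $Y\in\mathbb R^k$ collect these coordinates. A tuple can contribute to any chosen subset of them. Hence
$$\mathbb E\|Y\|_1\le2kW/d,\qquad Y\approx_{\varepsilon,\delta}Y+v\quad\text{for all }v\in\{0,1\}^k.$$
Iterating, for every positive integer $t$ and event $E$,
$$\Pr[Y+tv\in E]\le e^{t\varepsilon}\big(\Pr[Y\in E]+t\delta\big).\tag{8}$$

*Lower bound in (a).* A greedy choice and Hoeffding's inequality give at least $e^{k/8}$ binary vectors $v$ at pairwise distance greater than $k/4$. Put $r=4kW/d$ and $t=\lfloor32W/d\rfloor+1$. The $\ell_1$ balls of radius $r$ around the points $tv$ are disjoint, so one of them contains $Y$ with probability at most $e^{-k/8}$. Markov's inequality and (8) give
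$$1/2\le e^{t\varepsilon}(e^{-k/8}+t\delta).$$
This fails if $t\le k/(16\varepsilon)$. Therefore $32W/d\ge t-1\ge k/(32\varepsilon)$, as claimed.

*Lower bound in (b).* Here $k=1$. Put $r=20W/d$ and $t=\lfloor2r\rfloor+1$. We have $\Pr[|Y|\le r]\ge0.9$, so (8) gives
$$0.9\le e^{t\varepsilon}(0.1+t\delta).$$
This fails if $t\le2/\varepsilon$, since $0.12e^2<0.9$. Hence every complete mechanism has $\operatorname{err}_2\ge d/(40\varepsilon)$. Theorem 1 with $q=2$ now gives the bound for rate $p$. □
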